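\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[round]{natbib}

\newcommand{\Expect}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\ind}{{\mathbb I}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\kl}{\operatorname{kl}}
\def\bigO{{\sf O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Epochs in Multi-Class Boosting]{\bf Iterative Weak Learnability and the Optimal Number of Epochs in Multi-Class Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Under iterative weak learnability, the algorithm of \citet{CL21} eliminates incorrect labels over as many epochs as there are labels, and its error decays at an unspecified exponential rate. We determine the best possible rate, up to universal constants, for every number of labels $k$, every edge $\gamma\le 1/16$, and every number of epochs $I$. Once $I$ passes a doubly logarithmic threshold, the optimal error exponent per period is of order
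\[
\frac{\gamma^2}{1+\min\{k/I^2,\ 1/(\gamma I^3)\}}.
\]
In particular, order $\min\{\sqrt k,\gamma^{-1/3}\}$ epochs are necessary and sufficient to match the rate of binary AdaBoost. The algorithm is deterministic, and the length of each epoch is fixed in advance. The lower bound allows arbitrary weights, relabelings and aggregation rules.
\end{abstract}

\maketitle

\section{Introduction}
\label{Introduction}

With two labels, AdaBoost \citep{FS97} turns hypotheses that beat a random guess by $\gamma$ into a classifier whose error after $T$ periods is at most $e^{-2\gamma^2T}$. With $k>2$ labels, beating a random guess, which is what SAMME \citep{ZZRH09} asks for, does not suffice \citep{MS13}. \citet{CL21} repaired the condition by imposing it on every subset of labels, and called the result iterative weak learnability. Their algorithm works in epochs. Each epoch discards some labels for each observation, and the survivors are renamed before the next epoch begins. Their main theorem (Theorem 3.1) bounds the number of epochs by $\min(k,\abs{\cP})$, where $\cP$ is the set of observations. It states that the error is exponentially small in the length of an epoch, and leaves the exponent implicit.

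\citet{BDMM23} formulated the condition for lists of candidate labels, and removed the dependence on $k$. Their algorithm classifies every observation correctly after $\bigO(\gamma^{-1}\log\abs{\cP})$ epochs and $\bigO(\gamma^{-3}\log^2\abs{\cP})$ periods. \citet{BBC25} extended the passage from weak learners to short lists to general costs.\footnote{\citet{BHMMS21} study the cost of having many labels in a different model, where the weak learner is an agnostic learner for a fixed class.} At the other extreme, one can run AdaBoost on every pair of labels. This needs only one epoch, but multiplies the training period by about $k^2$. None of these results says how many epochs are needed, or what an additional epoch is worth.

The question matters because the number of epochs is the depth of the final hypothesis. A weak hypothesis from one epoch cannot be interpreted at a new observation until the votes of all earlier epochs have been counted. Each epoch also gives the weak learner a new classification problem, defined by all the earlier ones.

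This paper settles the question up to universal constants. We give an explicit function $R=R(k,\gamma,I)$ and an algorithm with $I$ epochs whose error after $T$ periods is at most $2Re^{-c\gamma^2T/R}$. We prove that no algorithm with $I$ epochs can guarantee an error below $\frac14e^{-C\gamma^2T/R}$. Thus $R$ is the slowdown relative to binary AdaBoost. Its order in the main cases is as follows.
\[
\begin{array}{l|l}
\text{epochs} & \text{order of } R\\ \hline
I=1 & k^2\\
I=2 & \min\{k^{4/3},\ \gamma^{-2}\}\\
I=3 & \min\{k^{8/7},\ \gamma^{-4/3}\}\\
I\ge 2+2\log_2\log_2\max\{k,1/\gamma\} & 1+\min\{k/I^2,\ 1/(\gamma I^3)\}
\end{array}
\]
The bound $\min(k,\abs{\cP})$ on the number of epochs can therefore be replaced by its square root, or by $\gamma^{-1/3}$ if that is smaller, with the best possible order of the exponent. No smaller order of $I$ achieves that exponent. To improve on the training period of \citet{BDMM23}, about $\log_2\log_2(1/\gamma)$ epochs are enough.

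The algorithm has three phases, two of which adapt known ideas. The first discards labels that receive few votes, as in \citet{CL21} and \citet{BDMM23}. The last is the tournament of \citet{V75} for finding a maximum in few rounds. The exponents $2,4/3,8/7,\ldots$ are familiar from that problem (see also \citealp{HH80}). The new part is the middle phase, which halves the number of candidates using lists of an intermediate size $j$. It does not insist that each list eliminate a label. Either a label is eliminated, or the total evidence against the labels on the list grows at a rate of order $j^2\gamma^2$, and this evidence is carried into the next epoch. Halving then takes $3j$ epochs and saves a factor of order $j^2$ over pairwise comparisons.

The lower bound uses a weak learner that returns noisy copies of the correct label, an idea due to \citet{F95}, and a change of measure of the kind used for bandit problems (e.g., \citealp{KCG16}). Our weak learner hides the correct label in a random set that shrinks once per epoch. A list is informative only if it lies almost entirely inside the current set, and the list has to be chosen before that set is drawn.

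Trade-offs between rounds and queries are known for noisy pairwise comparisons of ordered items \citep{GS10,BMW16,CMM20}. In our problem a query may involve any number of labels, and nothing is promised when the correct label is absent. The work on parallel boosting \citep{KL24,LWY24} limits how often the weights on observations may adapt. We let the weights adapt in every period, and limit how often the lists may adapt.

Section \ref{Preliminaries} sets up the model. Section \ref{Construction} describes the algorithm and states the main theorem. Section \ref{Generalization} records the resulting bound out of sample, and Section \ref{Conclusion} discusses what remains open. The longer proofs are in the appendices.

\section{Preliminaries}
\label{Preliminaries}

\subsection{Basics}

The labels are $A=\{1,\ldots,k\}$ with $k\ge2$. The observations form a finite set $\cP$, which carries a probability distribution $\Prob$ with full support. The correct classifier is $y:\cP\to A$, and the error of a classifier $h$ is $\Prob(h(p)\ne y(p))$.

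Logarithms are natural unless a base is shown. We write $x_+=\max\{x,0\}$, and $\Lambda(x)=\log_2\log_2x$ for $x\ge2$. The letters $c$ and $C$ denote positive universal constants whose values may change from line to line. We fix an edge $0<\gamma\le1/16$ and put
\[
n=\frac1\gamma,\qquad a_j=\frac1j+\gamma\quad(j\ge2).
\]

\subsection{Iterative Weak Learnability}

A \emph{list} of size $j\in\{2,\ldots,k\}$ is a map $\mu$ that assigns to each $p\in\cP$ a set $\mu(p)\subset A$ with $j$ elements. A \emph{call} is a pair $(\mu,d)$, where $d$ is a probability distribution supported on $\{p: y(p)\in\mu(p)\}$.

\begin{definition}\label{def: learner}
An iterative weak learner with edge $\gamma$ answers every call $(\mu,d)$ with a hypothesis $h$ such that $h(p)\in\mu(p)$ for all $p$, and
\[
\Prob_d\left(h(p)=y(p)\right)\ge a_j,
\]
where $j$ is the size of $\mu$. The answer may depend on the history of the interaction.
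\end{definition}

This is the better-than-random-guess condition of \citet{BDMM23}, stated for weighted observations. It follows from the condition of \citet{CL21}, who require accuracy at least $1/j+\rho_j/2$, with $\rho_j>0$, for every distribution and every labeling by $\{1,\ldots,j\}$. To see this, choose bijections $\pi^p:\{1,\ldots,j\}\to\mu(p)$. Give $p$ the label $(\pi^p)^{-1}(y(p))$ if $y(p)\in\mu(p)$, and any label otherwise. If $g$ is the weak hypothesis for this labeling, then $h(p)=\pi^p(g(p))$ satisfies Definition \ref{def: learner} for every $\gamma\le\min_j\rho_j/2$.

Definition \ref{def: learner} retains the part of their assumption that elimination algorithms use: labels are dropped and renamed, but never merged. If the weak learner also succeeds on arbitrary unions of classes, output codes \citep{S97} make epochs unnecessary. We do not assume this, and our lower bounds concern algorithms that rely on Definition \ref{def: learner} alone.

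\subsection{Epochs}

In each period $t$ an algorithm makes at most one call $(\mu_t,d_t)$ and receives $h_t$.

\begin{definition}\label{def: epoch}
An algorithm has $I$ epochs if it divides the periods into at most $I$ consecutive intervals, announcing the start of each, and the following hold.
\begin{enumerate}
\item If $t'$ periods precede the epoch that contains period $t$, then
\[
\mu_t(p)=M_t\left(h_1(p),\ldots,h_{t'}(p)\right)\qquad\forall p\in\cP
\]
for some rule $M_t$.
\item The final hypothesis is $f(h_1(p),\ldots,h_T(p))$ for some rule $f$, where $T$ is the last period.
\end{enumerate}
The choice of $M_t$, $d_t$, $f$ and the ends of the epochs may depend on $\Prob$, on $y$, and on all hypotheses received so far.
\end{definition}

Lists in the first epoch are thus the same for all observations. The algorithms of \citet{CL21} and \citet{BDMM23} fit the definition, and use a single list in each epoch. Ours also renames the labels only once per epoch, but it calls the weak learner on several fixed subsets of the renamed labels. Proposition \ref{pr: single} below shows that this freedom matters.

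\section{Construction of Algorithm}
\label{Construction}

The algorithm, denoted by $\tau$, takes $k$, $\gamma$, $I$ and a target error $\epsilon\in(0,1/2]$ as inputs. It runs a sequence of \emph{stages}, each consisting of one or more epochs. Between stages every observation holds the same number $s$ of \emph{candidates}. Initially $s=k$. At the end $s=1$, and the remaining candidate is the forecast $\tau(p)$.

\subsection{Preliminaries}

All stages use the same form of exponential weights. At the start of a stage, each label $a$ has score $Z_a(p)=0$ at each observation $p$. A high score is evidence against the label. For a list of size $j$, put
\[
\theta_j=\frac1j+\frac\gamma2,\qquad \lambda_j=\frac{\gamma}{a_j}.
\]
In period $t$, the stage specifies a list $\mu_t$ of size $j$ and a set of \emph{active} observations. The algorithm calls the weak learner with
\begin{equation}\label{eq: weights}
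d_t(p)\ \propto\ \Prob(p)\,e^{Z_{y(p)}(p)}\,\ind\left(p\text{ is active},\ y(p)\in\mu_t(p)\right).
\end{equation}
If the right side vanishes everywhere, it makes no call and sets $h_t(p)=\min\mu_t(p)$. It then updates
\begin{equation}\label{eq: update}
Z_a(p)\leftarrow Z_a(p)+\lambda_j\left[\theta_j-\ind(h_t(p)=a)\right]
\end{equation}
for every active $p$ and every $a\in\mu_t(p)$. All other scores stay as they are.

Each stage has a threshold $L\ge1$. At its end, the candidates with score at least $L$ are discarded. Lemmas \ref{lm: contraction} and \ref{lm: halving} show that the number of survivors never exceeds the new value of $s$ specified below. If it is smaller, the smallest unused labels are added as candidates.

\subsection{Within a Stage}

There are three kinds of stage.

\medskip\noindent{\bf Contraction.} This stage is one epoch. The list is the set of all $s\ge2$ candidates, and every observation is active. The stage lasts $\lceil4La_s/\gamma^2\rceil$ periods, and replaces $s$ by $\lfloor(1/s+\gamma/4)^{-1}\rfloor$.

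\medskip\noindent{\bf Halving.} The parameters are an integer $j$ with $2\le j\le n$ and a multiple $w$ of $j$. The stage requires $s\le2w$, and is skipped if $s\le w$. Otherwise it lasts $3j$ epochs and replaces $s$ by $w$. Scores are \emph{not} reset between these epochs.

At the start of each epoch, declare $p$ \emph{open} if more than $w$ of its candidates have score below $L$. For open $p$, place the $w$ smallest such labels in positions $1,\ldots,w$. For any other $p$, fill the positions with the labels $1,\ldots,w$. Divide the positions into $w/j$ consecutive groups of size $j$. The epoch consists of one \emph{block} of
\[
b=\left\lceil\frac{4(L+1)}{(j\gamma)^2}\right\rceil
\]
periods for each group, during which the list consists of the labels in that group. An observation is active in a period if it is open and all labels on its current list have score below $L$.

\medskip\noindent{\bf Tournament.} This stage is one epoch, and has a parameter $g\ge2$. Put the candidates in increasing order, and divide the positions into $\lceil s/g\rceil$ groups of size at most $g$. For each pair of positions within a group, run a contraction on the two labels, with scores of its own. Discard every candidate that finishes one of these contractions with score at least $L$. The stage replaces $s$ by $\lceil s/g\rceil$.

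\subsection{Iteration over Stages}

The schedule depends on powers of two $J\ge1$ and $q\ge2$, and on an integer $I'\ge1$. Their values are given in Appendix \ref{Parameters}. When $I$ is large, $J$ is of order $\min\{I,n^{1/3}\}$.

\begin{enumerate}
\item (contraction phase) Repeat the contraction stage, with $L=\log(3J/\epsilon)$, as long as $s>4n/J$.

\item (halving phase) Let $M=2\log_2J$. For $m=M,M-1,\ldots,1$, put $u_m=\min\{m-1,M-m\}$ and run a halving stage with
\[
w_m=2^{m-1}q,\qquad j_m=2^{\lceil m/2+u_m/4\rceil},\qquad L_m=\log(12\cdot2^{u_m}/\epsilon).
\]

\item (tournament phase) Let $\beta$ be the least power of two with $\beta^{2^{I'}-1}\ge q$. For $i=1,\ldots,I'$, run a tournament stage with $g_i=2\beta^{2^{i-1}}$ and $L=\log(6q\beta/\epsilon)$. Stop as soon as $s=1$.
\end{enumerate}

To state the result, define for $x\ge2$, integers $m\ge1$ and $\alpha\in\{2,3\}$
\[
\chi(m)=1+\frac1{2^m-1},\qquad
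\Phi_\alpha(x,m)=\frac{x^{\chi(m)}}{\left[1+(m-\Lambda(x))_+\right]^\alpha},
\]
with $\chi(0)=\Phi_\alpha(x,0)=\infty$. Let
\begin{equation}\label{eq: R}
R=R(k,\gamma,I)=1+\min\left\{\Phi_2(k,I),\ \Phi_3(1/\gamma,I-1)\right\}.
\end{equation}

\begin{theorem}\label{th: main}
There is a universal constant $C$ such that the following hold for all $k\ge2$, $0<\gamma\le1/16$ and $I\ge1$.
\begin{enumerate}
\item For every $\epsilon\in(0,1/2]$, the algorithm $\tau$ has at most $I$ epochs. Their lengths depend only on $(k,\gamma,I,\epsilon)$, and add up to
\[
T\le C\,\frac{R}{\gamma^2}\log\frac R\epsilon.
\]
For every $(\cP,\Prob,y)$ and every iterative weak learner with edge $\gamma$, we have $\Prob(\tau(p)\ne y(p))\le\epsilon$.
\item For every $T\ge1$, there exist $(\cP,\Prob,y)$ and an iterative weak learner with edge $\gamma$ against which every algorithm with $I$ epochs and at most $T$ periods has error at least
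\[
\frac14\exp\left(-C\,\frac{\gamma^2T}{R}\right).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendices \ref{Upper} and \ref{Lower}.
\end{proof}

By the first part, a budget of $T$ periods gives error at most $2Re^{-\gamma^2T/(CR)}$. The optimal exponent is therefore of order $\gamma^2/R$. For $\epsilon\le1/(8R)$, the optimal number of periods in the worst case is of order $R\gamma^{-2}\log(1/\epsilon)$.

\begin{corollary}\label{co: threshold}
With $\lceil\min\{\sqrt k,\gamma^{-1/3}\}\rceil$ epochs, $\tau$ reaches error $\epsilon$ in $\bigO(\gamma^{-2}\log(1/\epsilon))$ periods. Conversely, suppose that an algorithm with $I$ epochs guarantees error $\epsilon$ in $B\gamma^{-2}\log(1/\epsilon)$ periods for all small $\epsilon$. Then $I\ge c\min\{(k/B)^{1/2},(B\gamma)^{-1/3}\}$.
\end{corollary}

\begin{proof}
Both $\Phi_2(k,\lceil\sqrt k\rceil)$ and $\Phi_3(n,\lceil n^{1/3}\rceil-1)$ are bounded over $k\ge2$ and $n\ge16$. For the converse, let $\epsilon\to0$ in the second part of Theorem \ref{th: main} to obtain $R\le CB$, and note that $R\ge\min\{k/(2I)^2,n/I^3\}$.
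\end{proof}

Labels outside $y(\cP)$ can be deleted before training, so we may take $k\le\min(\abs A,\abs\cP)$. This gives the square root of the bound in \citet{CL21}. Next, let $\Prob$ be uniform, $\epsilon=1/(2\abs\cP)$ and $I=\lceil\Lambda(n)\rceil+2$. Then $R\le1+\min\{2n,k^2\}$, and $\tau$ classifies every observation correctly within $\bigO(\gamma^{-3}\log\abs\cP)$ periods. This is the comparison with \citet{BDMM23} made in Section \ref{Introduction}.

If each epoch is confined to a single list, as in both of those papers, the least number of epochs can be computed exactly. It is of the order of the square of the number in Corollary \ref{co: threshold}, however long the training period is.

\begin{proposition}\label{pr: single}
Let $\phi(s)=\lfloor s/(1+\gamma s)\rfloor$, and let $I_0$ be the number of iterations of $\phi$ that take $k$ to $1$. Algorithms with $I$ epochs and one list per epoch can guarantee arbitrarily small error if and only if $I\ge I_0$. Moreover,
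\[
\min\{k,\lfloor\gamma^{-1/2}\rfloor\}-1\le I_0\le\min\{k-1,\,2\gamma^{-1/2}\}.
\]
\end{proposition}

\begin{proof}
See Appendix \ref{Single}.
\end{proof}

\section{Generalization Error}
\label{Generalization}

The correct labels enter $\tau$ only through the weights \eqref{eq: weights}. The scores, lists and candidates at $p$ are computed from the values $h_t(p)$, so the final hypothesis is also defined outside the sample.

Let $\Prob$ be the empirical distribution of $m$ independent draws from a population distribution $\Prob_{\mathcal D}$, labeled by $y$. Fix $A$, $\gamma$, $I$ and a finite class $\cH$ of maps from the population to the positive integers before sampling. Suppose that each answer $h_t(p)$ is the $g_t(p)$-th smallest label in $\mu_t(p)$ for some $g_t\in\cH$. The counting argument of \citet{BEHW87} gives the following bound.

\begin{corollary}
Run $\tau$ with $\epsilon=1/(2m)$, and suppose that the weak learner has edge $\gamma$ on every sample. With probability at least $1-\delta$,
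\[
\Prob_{\mathcal D}(\tau(p)\ne y(p))\le\frac{CR\gamma^{-2}\log(2Rm)\log(\abs\cH+1)+\log(1/\delta)}{m}.
\]
\end{corollary}

\begin{proof}
The final hypothesis is determined by the $g_t$ and by the periods with no call, so there are at most $(\abs\cH+1)^T$ possibilities. By Theorem \ref{th: main}, it makes no mistake on the sample. A fixed classifier with population error above $\xi$ makes no mistake with probability at most $e^{-\xi m}$. A union bound finishes the proof.
\end{proof}

\section{Conclusion}
\label{Conclusion}

Under iterative weak learnability, epochs and periods are substitutes, and \eqref{eq: R} gives the rate of substitution. The first few epochs lower the power of $k$ or of $1/\gamma$ in the training period. Further epochs shorten it quadratically or cubically, until it reaches the order needed for two labels.

Two points remain open. When $\epsilon$ is much larger than $1/R$, our bounds on the number of periods differ by a factor of up to order $\log R$. Also, $\tau$ takes a lower bound on the edge as an input, which the algorithm of \citet{CL21} does not need. We do not know whether the same trade-off can be attained without it.

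\appendix

\section{Proof of Theorem \ref{th: main}: Upper Bound}
\label{Upper}

\subsection{Survival of the Correct Label}

\begin{lemma}\label{lm: survive}
At the end of a contraction or halving stage with threshold $L$,
\[
\Prob\left(Z_{y(p)}(p)\ge L\right)\le e^{-L}.
\]
\end{lemma}

\begin{proof}
The sum $\sum_p\Prob(p)e^{Z_{y(p)}(p)}$ starts at $1$. In period $t$, only the terms in the support of $d_t$ change. Dropping the subscript $j$, their total is multiplied by
\begin{align*}
e^{\lambda\theta}\left[1-(1-e^{-\lambda})\,\Prob_{d_t}(h_t(p)=y(p))\right]
&\le\exp\left(\lambda\theta-a(1-e^{-\lambda})\right)\\
&\le\exp\left(-\lambda(a-\theta)+a\lambda^2/2\right).
\end{align*}
The last expression equals $1$, because $\lambda=2(a-\theta)/a$. Hence the sum never exceeds $1$, and Markov's inequality applies.
\end{proof}

If $\tau(p)\ne y(p)$, then $y(p)$ was discarded at some point. The error of $\tau$ is therefore at most the sum of $e^{-L}$ over all halving stages and all contractions, including those inside tournaments.

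\subsection{Within a Stage}

\begin{lemma}\label{lm: contraction}
After a contraction on $s$ labels, at most $(1/s+\gamma/4)^{-1}$ of them have score below $L$. After a tournament, at most one candidate survives in each group.
\end{lemma}

\begin{proof}
Let the contraction last $b\ge4La_s/\gamma^2$ periods. A label that is predicted $v$ times has score $\lambda_s(\theta_sb-v)$. If this is below $L$, then
\[
v>\theta_sb-\frac{La_s}{\gamma}\ge b\left(\frac1s+\frac\gamma4\right).
\]
The counts $v$ add up to $b$, which proves the first claim. For $s=2$ the bound is less than $2$, so at least one label of every pair in a group is discarded.
\end{proof}

\begin{lemma}\label{lm: halving}
After a halving stage, every observation has at most $w$ candidates with score below $L$. The stage lasts at most $15w(L+1)/(j\gamma)^2$ periods.
\end{lemma}

\begin{proof}
There are $3j\cdot w/j=3w$ blocks. Since $j\gamma\le1$, each has length $b\le5(L+1)/(j\gamma)^2$. This gives the second claim.

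Fix $p$. A score that reaches $L$ is never updated again, and an update adds at most $\lambda_j\theta_j\le\gamma$. Thus every score stays below $L+1$. Only candidates are scored, and there are at most $2w$ of them, so at all times
\begin{equation}\label{eq: cap}
\sum_aZ_a(p)<2w(L+1).
\end{equation}
Whenever $p$ is active, exactly one label on its list is predicted. By \eqref{eq: update}, the sum in \eqref{eq: cap} then increases by
\[
\lambda_j(j\theta_j-1)=\frac{(j\gamma)^2}{2(1+j\gamma)}\ge\frac{(j\gamma)^2}{4}.
\]
The sum is unchanged in the other periods. A block in which $p$ is active throughout therefore raises it by at least $L+1$.

Suppose that more than $w$ candidates finish with score below $L$. Then $p$ was open in every epoch, and fewer than $w$ of its candidates reached $L$. The lists within an epoch are disjoint, so $p$ was active at the start of every block. It became inactive in a block only if a label reached $L$ during that block, which happened in fewer than $w$ blocks. Hence $p$ was active throughout more than $2w$ blocks. This contradicts \eqref{eq: cap}.
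\end{proof}

\subsection{Across Stages}

Assume that
\begin{equation}\label{eq: feasible}
J\le n^{1/3}\qquad\text{and}\qquad\min\{k,4n/J\}\le J^2q.
\end{equation}

\medskip\noindent{\em Contraction phase.} Each stage raises $1/s$ by at least $\gamma/4$. There are therefore at most $J$ stages, and they contribute at most $\epsilon/3$ to the error. A stage is run only if $1/s<\gamma J/4$, so it lasts at most $L(J+4)n+1\le6LJn$ periods. The number of periods in the phase is at most
\[
6J^2n\log(3J/\epsilon)\le CJ^3n\log(1/\epsilon)\le Cn^2\log(1/\epsilon).
\]
By \eqref{eq: feasible}, it ends with $s\le J^2q=2^Mq$.

\medskip\noindent{\em Halving phase.} Since $0\le u_m\le m-1$, we have $2\le j_m\le2^m\le w_m$. Both $j_m$ and $w_m$ are powers of two, so $j_m$ divides $w_m$. Since $u_m\le M-m$,
\[
j_m\le2J\cdot2^{-(M-m)/4}\le2n^{1/3}\le n.
\]
By induction, stage $m$ starts with $s\le2w_m$. All the stages are thus well defined, and the phase ends with $s\le q$. Its number of epochs is at most
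\[
\sum_m3j_m\le\frac{6J}{1-2^{-1/4}}\le38J.
\]
Each nonnegative integer occurs at most twice among the $u_m$, so the phase contributes at most $\sum_m2^{-u_m}\epsilon/12\le\epsilon/3$ to the error. Finally, $w_m/j_m^2\le q2^{-u_m/2}$. By Lemma \ref{lm: halving}, the number of periods is at most
\[
15qn^2\sum_m2^{-u_m/2}\left(\log(12/\epsilon)+u_m+1\right)\le Cqn^2\log(1/\epsilon).
\]

\medskip\noindent{\em Tournament phase.} The numbers $q$ and $g_i$ are powers of two. By induction, after $i$ stages
\[
s\le\max\left\{1,\ \frac{q}{2^i\beta^{2^i-1}}\right\}.
\]
Hence $s=1$ after at most $I'$ stages. If stage $i$ is run, it has at most $sg_i/2\le q\beta/2^{i-1}$ pairs, so there are at most $2q\beta$ pairs in all. They contribute at most $\epsilon/3$ to the error. Each takes $\lceil4La_2n^2\rceil\le3n^2\log(6q\beta/\epsilon)$ periods.

\medskip
Altogether the error is at most $\epsilon$, the number of epochs is at most $39J+I'$, and
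\begin{equation}\label{eq: total}
T\le Cq\beta n^2\log(q\beta/\epsilon).
\end{equation}
If $J=1$, the halving phase is empty, and there are at most $1+I'$ epochs. The successive values of $s$, and with them all epoch lengths, do not depend on the data.

\subsection{Choice of Parameters}
\label{Parameters}

By \eqref{eq: total}, it remains to arrange that $q\beta\le CR$ with at most $I$ epochs. Let $x=\min\{k,n\}$ and $D=I-\Lambda(x)$. Since $\Lambda$ is increasing,
\begin{equation}\label{eq: R below}
R\ge1+\min\left\{\frac{k^{\chi(I)}}{(1+D_+)^2},\ \frac{n^{\chi(I-1)}}{(1+D_+)^3}\right\}.
\end{equation}

\medskip\noindent{\em Case $D<42$.} If $k^{\chi(I)}\le n^{\chi(I-1)}$, omit the first two phases. Let $I'=I$, and let $q$ be the least power of two with $q\ge k$. Otherwise $I\ge2$. In that case let $J=1$ and $I'=I-1$, and let $q$ be the least power of two with $q\ge4n$, so that \eqref{eq: feasible} holds. Either way there are at most $I$ epochs. Since $\chi(I')\le2$, \eqref{eq: R below} gives
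\[
q\beta\le2q^{\chi(I')}\le128\min\{k^{\chi(I)},n^{\chi(I-1)}\}\le128\cdot43^3R.
\]

\medskip\noindent{\em Case $D\ge42$.} Let $J$ be the largest power of two with $J\le\min\{(D-3)/39,n^{1/3}\}$. Let $I'=I-39J$, and let $q$ be the least power of two with
\[
q\ge\max\left\{2,\ \min\{k/J^2,\,4n/J^3\}\right\}.
\]
Then \eqref{eq: feasible} holds, and there are at most $I$ epochs. We have $q\le8x$ and $I'\ge\Lambda(x)+3$. Thus $2^{I'}-1\ge8\log_2x-1\ge\log_2q$, and $\beta=2$.

If $J>n^{1/3}/2$, then $q\le32$. Otherwise the maximality of $J$ gives $J>(D-3)/78\ge(1+D)/86$, and $q\le CR$ follows from \eqref{eq: R below}. This proves the first part of Theorem \ref{th: main}.

\section{Proof of Theorem \ref{th: main}: Lower Bound}
\label{Lower}

We may assume that $\gamma$ is rational. Indeed, a weak learner with a slightly larger edge also has edge $\gamma$, and $\gamma^2/R$ is continuous in $\gamma$.

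\subsection{The Weak Learner}
\label{Adversary}

Fix integers $k\ge s_0\ge s_1\ge\cdots\ge s_I\ge2$, and let $S_0=\{1,\ldots,s_0\}$. A \emph{type} is a tuple $(S_1,\ldots,S_I,y)$ such that
\[
S_0\supset S_1\supset\cdots\supset S_I\ni y,\qquad\abs{S_i}=s_i.
\]
Given a type, an epoch $i$ and a set $\mu\subset A$ of size $j\ge2$, let $V=\mu\cap S_i$ and $v=\abs V$. We define two distributions on $\mu$.
\begin{itemize}
\item The \emph{neutral response} is uniform on $V$, or uniform on $\mu$ if $V$ is empty.
\item The \emph{actual response} equals the neutral response unless $y\in V$ and $va_j>1$. In that case $v\ge2$, and it puts mass $a_j$ on $y$ and mass $(1-a_j)/(v-1)$ on each other element of $V$.
\end{itemize}
The two responses have the same support. If $y\in\mu$, then $y\in V$, and the actual response puts mass at least $a_j$ on $y$.

Let $N$ be a common denominator of all these probabilities. Let $\cP$ contain $N^T$ observations of each type, let $\Prob$ be uniform, and let $y(p)$ be the last coordinate of the type of $p$.

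Consider a call $(\mu_t,d_t)$ in epoch $i$. Divide $\cP$ into cells according to the type and the values $h_1(p),\ldots,h_{t-1}(p)$. By Definition \ref{def: epoch}, $\mu_t$ is constant on each cell. The weak learner chooses $h_t$ so that its frequencies on each cell are exactly those of the actual response. This is possible because, by induction, the size of each cell is a multiple of $N^{T-t+1}$.

If $h_t$ is drawn uniformly among the hypotheses with these frequencies, each $p$ with $y(p)\in\mu_t(p)$ is labeled correctly with probability at least $a_j$. Some such hypothesis therefore has accuracy at least $a_j$ under $d_t$, and the weak learner returns it. On calls that no algorithm with $I$ epochs and $T$ periods can make, it predicts $y(p)$ wherever the list allows. Thus it has edge $\gamma$.

\subsection{Change of Measure}

Write $\kl(x\|z)=x\log\frac xz+(1-x)\log\frac{1-x}{1-z}$. For $k\ge s\ge s'\ge2$, define
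\[
\kappa(s,s')=\max_{S,\mu}\ \Expect\left[\frac v{s'}\,\kl\left(\frac1v\,\Big\|\,a_{\abs\mu}\right)\ind\left(va_{\abs\mu}>1\right)\right].
\]
The maximum is over $S,\mu\subset A$ with $\abs S=s$ and $\abs\mu\ge2$. Here $v=\abs{\mu\cap S'}$, where $S'$ is a uniformly random subset of $S$ of size $s'$, and the integrand is zero when the indicator is.

\begin{lemma}\label{lm: measure}
Against the weak learner of Section \ref{Adversary}, every algorithm with $I$ epochs and at most $T$ periods has error at least $\frac14\exp\left(-2T\max_i\kappa(s_{i-1},s_i)\right)$.
\end{lemma}

\begin{proof}
Run the interaction to its end. Hold fixed the rules $M_t$ and $f$ and the ends of the epochs that the algorithm chose. The only remaining randomness is the draw of $p$ from $\cP$.

Denote again by $\Prob$ the joint law of the type of $p$ and the values $h_t(p)$. By construction, the type is uniform. Given the type and the earlier values, $h_t(p)$ follows the actual response to the set prescribed by $M_t$. Let $\Q$ be the law obtained from the same rules with neutral responses.

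Neutral responses do not involve $y$. Under $\Q$, therefore, $y$ is uniform on $S_I$ given $S_1,\ldots,S_I$ and all responses. Hence the event $E$ that the final hypothesis is wrong has $\Q(E)\ge1/2$.

Under $\Q$, the responses before epoch $i$ depend on the type only through $S_1,\ldots,S_{i-1}$. Condition on these sets and these responses. Then all lists of epoch $i$ are determined, $S_i$ is a uniformly random subset of $S_{i-1}$ of size $s_i$, and $y$ is uniform on $S_i$. In a period of epoch $i$, the relative entropy of the neutral response with respect to the actual response is
\[
\kl(1/v\,\|\,a_j)\,\ind(y\in V,\ va_j>1).
\]
Its expectation under $\Q$ is thus at most $\kappa(s_{i-1},s_i)$. The chain rule and the data processing inequality for relative entropy give
\[
T\max_i\kappa(s_{i-1},s_i)\ge\mathrm{KL}(\Q\|\Prob)\ge\kl\left(\Q(E)\,\|\,\Prob(E)\right)\ge\frac12\log\frac1{\Prob(E)}-\log2.\qedhere
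\]
\end{proof}

\subsection{Within Epoch}

The next lemma bounds the information in one period, uniformly over the size of the list.

\begin{lemma}\label{lm: information}
We have $\kappa(2,2)\le8\gamma^2$. If $1/s'-1/s\ge4\gamma$, then
\[
\kappa(s,s')\le1200\,\gamma^2\frac{s'}{(s-s')^2}.
\]
\end{lemma}

\begin{proof}
Fix $S$ and $\mu$. Let $j=\abs\mu$ and $u=\abs{\mu\cap S}$, so that $v\le u\le j$. Let $F$ be the event $va_j>1$. On $F$ we have $v\ge2$ and $0<a_j-1/v\le\gamma$. Since $1-a_j\ge1/4$,
\[
\kl(1/v\,\|\,a_j)\le\frac{(a_j-1/v)^2}{a_j(1-a_j)}\le4\gamma^2v\le8\gamma^2(v-1).
\]
The expectation in the definition of $\kappa$ is therefore at most
\begin{equation}\label{eq: pairs}
\frac{8\gamma^2}{s'}\,\Expect\left[v(v-1)\,\ind(F)\right].
\end{equation}
This proves the first claim.

For the second, we may assume $u\ge2$. Let $\eta=1-s'/s$, so that the hypothesis reads $\gamma s'\le\eta/4$. On $F$ we have $1/v<1/u+\gamma$, and hence
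\begin{equation}\label{eq: few}
u-v<\gamma uv\le\gamma s'u\le\eta u/4.
\end{equation}
The number $v(v-1)$ counts ordered pairs of distinct elements of $\mu\cap S$ that lie in $S'$. A given pair lies in $S'$ with probability at most $(s'/s)^2$. Let $\pi$ be the probability of $F$ conditional on this event, which is the same for all pairs. Then
\[
\Expect\left[v(v-1)\,\ind(F)\right]\le(s'/s)^2u^2\pi.
\]

Under this conditioning, $u-v$ is hypergeometric with mean
\[
\omega=(u-2)\frac{s-s'}{s-2}\ge\eta(u-2).
\]
A hypergeometric variable with mean $\omega$ is at most $\omega/2$ with probability at most $e^{-\omega/8}$. This is the Chernoff bound, which holds for sampling without replacement by \citet[Theorem 4]{H63}. If $u\ge4$, then $\omega\ge\eta u/2$, and \eqref{eq: few} yields
\[
u^2\pi\le u^2e^{-\eta u/16}\le\left(\frac{32}{e\eta}\right)^2\le\frac{150}{\eta^2}.
\]
The bound $u^2\pi\le150/\eta^2$ is trivial for $u\le3$. Since $\eta s=s-s'$, substitution in \eqref{eq: pairs} completes the proof.
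\end{proof}

\subsection{Across Epochs}

We choose the sizes $s_i$ so that the bound of Lemma \ref{lm: information} is about the same in every epoch. For $r\ge2$, define
\[
\nu_0=2,\qquad\nu_{m+1}=\nu_m+\lceil\sqrt{r\nu_m}\,\rceil,\qquad G_m=1+(m-\Lambda(r))_+.
\]
We shall take $s_i=\nu_{I-i}$.

\begin{lemma}\label{lm: growth}
For all $m\ge0$, $\nu_m\le225\,r^{1-2^{-m}}G_m^2$.
\end{lemma}

\begin{proof}
Let $z_m=\nu_m/r$, so that $z_{m+1}\le z_m+2\sqrt{z_m}$. Let $\zeta_m=9r^{-2^{-m}}$. This sequence increases to $9$, and satisfies $\zeta_{m+1}=3\sqrt{\zeta_m}$ and $z_0\le\zeta_0$. Let $m_0$ be the first index with $\zeta_{m_0}>1$. Then $2^{m_0}>\log_2r/\log_29$, so $m_0>\Lambda(r)-2$.

If $z_m\le\zeta_m\le1$, then $z_{m+1}\le3\sqrt{z_m}\le\zeta_{m+1}$. Thus $z_m\le\zeta_m$ for $m\le m_0$. Moreover, $\sqrt{z_{m+1}}\le\sqrt{z_m}+1$ for every $m$. For $m\ge m_0$ this gives $\sqrt{z_m}\le3+m-m_0\le5G_m$, while $\zeta_m>1$. In both ranges $z_m\le25G_m^2\zeta_m$.
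\end{proof}

\begin{lemma}\label{lm: invert}
Let $\delta=10^{-5}$. There is a universal constant $c_0\in(0,1/9]$ with the following property. If $x\ge2$, $m\ge1$, $\alpha\in\{2,3\}$ and $2\le r\le c_0\Phi_\alpha(x,m)$, then
\[
r^{1-2^{-m}}G_m^\alpha\le\delta x.
\]
\end{lemma}

\begin{proof}
Put $W=x/r^{1-2^{-m}}$ and $B=1+(m-\Lambda(x))_+$. We must show that $G_m^\alpha\le\delta W$. Since $B\le1+m\le2^m$, we have $B^{\alpha2^{-m}}\le2^{3/2}<3$. Raise the inequality $r\le c_0x^{\chi(m)}/B^\alpha$ to the power $1-2^{-m}=1/\chi(m)\ge1/2$. The result is
\[
B^\alpha\le3\sqrt{c_0}\,W.
\]
In particular $W\ge1/(3\sqrt{c_0})\ge1$.

From $x\le rW$ and $\log_2r\ge1$ we obtain $\Lambda(x)\le\Lambda(r)+\log_2(1+\log_2W)$. Therefore $G_m\le B+\log_2(1+\log_2W)$, and
\[
\frac{G_m^\alpha}{W}\le12\sqrt{c_0}+\frac{4\left[\log_2(1+\log_2W)\right]^\alpha}{W}.
\]
As $c_0\to0$, the right side tends to $0$ uniformly over $W\ge1/(3\sqrt{c_0})$.
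\end{proof}

We now finish the proof. Let $r=c_0(R-1)$. If $r<2$, then $R<1+2/c_0$. Taking $s_0=\cdots=s_I=2$ in Lemmas \ref{lm: measure} and \ref{lm: information} gives the desired bound.

Suppose that $r\ge2$. We claim that
\begin{equation}\label{eq: three}
\nu_I\le k,\qquad\nu_{I-1}\le n/8,\qquad64\,\nu_{I-1}^3\le rn^2.
\end{equation}
Since $r\le c_0\Phi_2(k,I)$, Lemmas \ref{lm: growth} and \ref{lm: invert} give $\nu_I\le225\delta k\le k$. If $I=1$, the other two inequalities follow from $\nu_0=2$, $n\ge16$ and $r\ge2$. If $I\ge2$, then $r\le c_0\Phi_3(n,I-1)$, and the same lemmas give
\[
\nu_{I-1}\le\frac{225\delta n}{G_{I-1}}\qquad\text{and}\qquad\nu_{I-1}\le225\,rG_{I-1}^2.
\]
The first bound is at most $n/8$. Multiplying its square by the second yields $\nu_{I-1}^3\le225^3\delta^2rn^2\le rn^2/64$. This proves \eqref{eq: three}.

Set $s_i=\nu_{I-i}$, so that $k\ge s_0>\cdots>s_I=2$. Fix $i\ge1$, and write $s=s_{i-1}$ and $s'=s_i\le\nu_{I-1}$. By \eqref{eq: three}, $s-s'\ge\sqrt{rs'}\ge8\gamma s'^2$ and $8\gamma s'\le1$. Hence
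\[
\frac1{s'}-\frac1s\ge\frac1{s'}-\frac1{s'(1+8\gamma s')}=\frac{8\gamma}{1+8\gamma s'}\ge4\gamma.
\]
Lemma \ref{lm: information} applies. Since $R\ge2$ in this case,
\[
\kappa(s_{i-1},s_i)\le\frac{1200\gamma^2}{r}\le\frac{2400}{c_0}\cdot\frac{\gamma^2}R.
\]
Lemma \ref{lm: measure} now gives the second part of Theorem \ref{th: main}.

\section{Proof of Proposition \ref{pr: single}}
\label{Single}

Both $\phi(s)$ and $s-\phi(s)=\lceil\gamma s^2/(1+\gamma s)\rceil$ are nondecreasing on the nonnegative integers. For $s\ge2$ we have $1\le\phi(s)=\lfloor1/a_s\rfloor<s$.

\subsection{Sufficiency}

Given $s\ge2$ candidates, choose $\xi>0$ with $a_s-2\xi>1/(\phi(s)+1)$. Run a contraction with $\theta=a_s-\xi$ and $\lambda=2\xi/a_s$ for $b\ge L/(\lambda\xi)$ periods. The proof of Lemma \ref{lm: survive} applies unchanged. As in Lemma \ref{lm: contraction}, each survivor is predicted more than $b(a_s-2\xi)$ times, so there are at most $\phi(s)$ survivors. After $I_0$ such epochs one candidate remains. The error is at most $I_0e^{-L}$, and $L$ is arbitrary.

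\subsection{Necessity}

Let $I<I_0$. If $\gamma$ is irrational, replace it by a slightly larger rational number, which leaves $\phi$ unchanged on $\{0,\ldots,k\}$. Use the weak learner of Section \ref{Adversary} with $s_0=k$ and $s_i=\phi(s_{i-1})\ge2$. Define $\Prob$, $\Q$ and $E$ as in the proof of Lemma \ref{lm: measure}.

Let $\mu$ be the value of the single list of epoch $i$, with $j=\abs\mu$ and $u=\abs{\mu\cap S_{i-1}}$. Let $F_i$ be the event that $S_{i-1}\setminus S_i$ contains $\min\{u,s_{i-1}-s_i\}$ elements of $\mu$. Given the earlier sets and responses, at least one choice of $S_i$ has this property, so $F_i$ has conditional $\Q$-probability at least $2^{-k}$. On $F_i$,
\[
v=\left(u-[s_{i-1}-\phi(s_{i-1})]\right)_+\le\phi(u)\le\phi(j)\le1/a_j,
\]
and the actual and neutral responses coincide throughout the epoch.

Consequently $\Prob$ and $\Q$ agree on subsets of $F=\bigcap_iF_i$. The event $F$ is determined by the sets $S_i$ and the responses, and given these, $y$ is uniform on $S_I$ under $\Q$. Thus
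\[
\Prob(E)\ge\Q(E\cap F)\ge\tfrac12\Q(F)\ge2^{-kI-1},
\]
whatever the value of $T$.

\subsection{Bounds on $I_0$}

Each iteration of $\phi$ lowers $s$ by at least $1$, so $I_0\le k-1$. Each also raises $1/s$ by at least $\gamma$. Hence $s\le\sqrt n$ after at most $\lceil\sqrt n\rceil$ iterations, and $I_0\le\lceil\sqrt n\rceil+\sqrt n-1\le2\sqrt n$. For $2\le s\le\sqrt n$ we have $\phi(s)=s-1$. Since $\phi$ is nondecreasing, $I_0\ge\min\{k,\lfloor\sqrt n\rfloor\}-1$.

\end{document}
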